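# Optimal almost sure rates of stochastic gradient methods under gradient domination at every order of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient domination is a common substitute for convexity in the analysis of stochastic gradient methods. For domination parameter $\beta$, Weissmann, Klein, Azizian and Döring proved the almost sure last-iterate rate $n^{-1/(4\beta-1)+\epsilon}$. We show that the same algorithms become polynomially faster when the objective has $m\ge3$ bounded derivatives and the noise has moments of all orders. With explicit deterministic step sizes, stochastic gradient descent and stochastic heavy ball attain $n^{-r+\epsilon}$, where $1/r=\max\{2\beta,\frac{3m-2}{m-1}\beta-1\}$. For $\beta\ge1-1/m$, no step size rule for stochastic gradient descent has a larger worst-case exponent, even if it is adaptive. For softmax policy gradient, the local exponent $1/3$ improves to $1/2$.

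## 1 Introduction

Objectives in machine learning are rarely convex, but many satisfy a gradient domination inequality $\|\nabla f\|\ge c(f-f^*)^\beta$ with $\beta\in[\frac12,1]$. The main results of [1] give, for stochastic gradient descent (SGD) and stochastic heavy ball (SHB), the almost sure rate $f(X_n)-f^*\in o(n^{-1/(4\beta-1)+\epsilon})$. They use only a Lipschitz gradient, although the applications in [1] are infinitely smooth. This article determines what further smoothness is worth. For an integer $m\ge3$ put

$$\sigma=\min\Big\{2\beta-1,\ \frac{m-2}{m-1}\beta\Big\},\qquad r=r(\beta,m)=\frac1{4\beta-1-\sigma}.\tag{1}$$

Then $r>1/(4\beta-1)$ for every $\beta>\frac12$. We prove the following.

1. Under gradient domination on all sublevel sets, the last iterates of SGD and SHB converge almost surely with every exponent below $r$ (Theorem 4.1). Each step uses one sample, and only the step sizes differ from [1].
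2. The exponent is optimal for SGD when $\beta\ge1-1/m$, and also when $1/(1-\beta)\ge4$ is an even integer (Theorem 4.2).
3. Under local gradient domination, the rate holds almost surely and in expectation on the event that the iterates stay in the dominated region (Theorem 5.1).
4. The rates in both applications of [1] improve (Section 6).

**Table 1.** Almost sure last-iterate exponents, up to an arbitrarily small loss.

| Smoothness | Exponent | $\beta=3/4$ | $\beta=1$ | Ref. |
|---|---|---|---|---|
| Lipschitz gradient | $1/(4\beta-1)$ | $1/2$ | $1/3$ | [1] |
| $m=3$ | $r(\beta,3)$ | $8/13$ | $2/5$ | Thm. 4.1, 5.1 |
| $m=4$ | $r(\beta,4)$ | $2/3$ | $3/7$ | Thm. 4.1, 5.1 |
| all $m$ | $1/(2\beta)$ | $2/3$ | $1/2$ | Thm. 4.1, 5.1 |

We assume more smoothness and more moments than [1]. The lower bound in [8] and Remark C.1 show why both are needed. Our constants depend on the dimension and are not explicit, and we make no claim about monotone step sizes.

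### 1.1 Literature Review and Position of the Results

The exponent $1/(4\beta-1)$ was obtained in expectation in [2, 3]. Almost sure rates under Łojasiewicz conditions appear in [1, 4–7], none with a larger exponent for non-vanishing noise. With only a Lipschitz gradient and bounded variance, this exponent is minimax optimal in the dimension-free sense [8]. Variance reduction reaches $1/(2\beta)$ in expectation [3, 9], but it needs a mean-square smooth oracle and evaluates one sample at several points. We need no continuity of the noise.

For finding stationary points, a Lipschitz Hessian is known to speed up SGD [10]. He [11] exploits every order of smoothness through momentum with several extrapolated queries per iteration. The factor $(3m-2)/(m-1)$ also occurs in his complexity bound. We are not aware of an earlier result in which unmodified SGD benefits from every order.

Several ideas used below have earlier sources. Fractal step sizes accelerate deterministic convex optimization [12]. Proposition 3.2 is an inequality of "improve or localize" type [13]. Our test vector fields are inspired by Lipschitz stratifications [14], which were applied to subgradient methods in [15]. The summation in Appendix B is Young's argument [16], and the lower bound imitates ratchets driven by state-dependent noise [17].

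## 2 Mathematical Background – Smoothness and Gradient Domination

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ with $f^*=\inf f>-\infty$.

**Definition 2.1.** Let $U\subset\mathbb R^d$.

- We call $f$ *$m$-smooth on $U$* if, for some $\rho>0$, its derivatives of orders $1,\dots,m-1$ exist and are bounded and Lipschitz on the $\rho$-neighbourhood of $U$.
- We call $f$ *$\beta$-dominated on $U$ at level $l$* if $f-l$ is non-negative and bounded on $U$, and $\|\nabla f\|\ge c(f-l)^\beta$ on $U$ for some $c>0$.

In the global setting we require domination at level $f^*$ on each sublevel set, with $c$ depending on the set. This is weaker than the global condition of [1]. The distinction matters: for $\beta>\frac12$, a single constant $c$ and a globally Lipschitz gradient force $f$ to be constant [8, Thm. 2.1].

### 2.1 Assumptions on the Oracle

The oracle returns $V(x,\zeta)=\nabla f(x)+Z(x,\zeta)$, where $Z$ is measurable and $\mathbb E Z(x,\zeta)=0$. The noise *has all moments on $U$* if $\sup_{x\in U}\mathbb E\|Z(x,\zeta)\|^p<\infty$ for every $p$. Global statements also use the condition from [1],

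$$\mathbb E\|V(x,\zeta)\|^2\le A(f(x)-f^*)+B\|\nabla f(x)\|^2+C.\tag{ABC}$$

### 2.2 Stochastic Gradient Methods and Step Sizes

Let $(\zeta_n)$ be independent copies of $\zeta$, let $X_0=X_1$ be deterministic, and set

$$X_{n+1}=X_n-\gamma_nV(X_n,\zeta_{n+1})+\nu(X_n-X_{n-1}).\tag{2}$$

This is SGD for $\nu=0$ and SHB for $\nu\in(0,1)$. Let $\mathcal F_n$ be generated by $\zeta_2,\dots,\zeta_n$. As in [1, 4], the variables $W_n=X_n-X_{n-1}$ and $Y_n=X_n+\frac\nu{1-\nu}W_n$ satisfy

$$W_{n+1}=\nu W_n-\gamma_nV(X_n,\zeta_{n+1}),\qquad Y_{n+1}=Y_n-\frac{\gamma_n}{1-\nu}V(X_n,\zeta_{n+1}).\tag{3}$$

Fix $\Lambda\ge4$ and $N\in\mathbb N$. A *phase of level $j$* consists of $N$ steps of size $\Lambda^j/N$. Define *blocks* by

$$B_0=\text{a phase of level }0,\qquad B_j=(B_{j-1},\ \text{a phase of level }j,\ B_{j-1}).$$

The *duration* of a phase or block is the sum of its step sizes. Thus $B_j$ has $2^{j+1}-1$ phases and duration

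$$S_j=\Lambda^j\sum_{i=0}^j(2/\Lambda)^i\in[\Lambda^j,2\Lambda^j].$$

**Definition 2.2 (Cantor schedule).** Let $\epsilon\in(0,\frac18]$, $\bar\gamma>0$ and $\Lambda=2^{1/\epsilon}$. Epoch $k\ge1$ consists of $R$ copies of $B_J$, where

$$\delta=\delta_k=2^{-k},\quad N=\lceil\delta^{-2\beta-8\epsilon}\rceil,\quad J=\max\{j:\Lambda^j\le\delta^{-\sigma}\},\quad R=\lceil\delta^{-(2\beta-1-\sigma)-4\epsilon}\rceil.$$

The sequence $(\gamma_n)$ is the concatenation of all epochs, multiplied by $\bar\gamma$.

Since $2^J\le\delta^{-\epsilon}$, the last index $n_k$ of epoch $k$ satisfies

$$n_k\le C\delta_k^{-1/r-13\epsilon}.\tag{4}$$

The squared step sizes of an epoch sum to at most $2\bar\gamma^2R\Lambda^{2J}/N\le4\bar\gamma^2\delta^{1-\sigma+4\epsilon}$. Hence $\sum_n\gamma_n^2\le C\bar\gamma^2$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 3 Preliminary Discussion on Perturbed Gradient Descent for Polynomials

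The descent lemma charges for the noise at every step. We show that for polynomials these charges hardly accumulate. This section is deterministic. Fix $a\in(0,1)$, and let $P$ denote a polynomial of degree at most $m$ on $\mathbb R^d$. No constant will depend on its coefficients.

A *path* for $P$ is a family $(x_t,\mu_t)$, indexed by a finite grid of times, such that for consecutive times $t<t^+$,

$$x_{t^+}=x_t-(t^+-t)\nabla P(x_t)+\mu_{t^+}-\mu_t.$$

Its *defect* is

$$\mathcal D(s,t)=P(x_t)-P(x_s)+\frac{\|x_t-x_s\|^2}{2(t-s)}.$$

By Cauchy–Schwarz, the defect is subadditive over adjacent intervals. The path is *$A$-regular* if, for all grid times $s<t$,

$$\mathcal D(s,t)\le A(t-s)^a,\qquad\|\mu_t-\mu_s\|^2\le A(t-s)^{1+a}.$$

To *rescale* a path on $[0,T]$ with height $H>0$, divide time by $T$, divide $x-x_0$ and $\mu-\mu_0$ by $\sqrt{TH}$, and replace $P$ by $(P(x_0+\sqrt{TH}\,\cdot)-P(x_0))/H$. The result is a path on $[0,1]$. Defects are divided by $H$, and $A$ becomes $AT^a/H$.

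We fix a free ultrafilter on $\mathbb N$ and write $\operatorname{Lim}$ for limits along it. Paths are extended to real times as step functions.

**Lemma 3.1.** *Let $(x^k,\mu^k)$ be $1$-regular paths for polynomials $P_k$, on grids from $0$ to $1$ whose mesh tends to zero. Suppose that $x_0^k=0$, $P_k(0)=0$, $P_k(x_1^k)\ge-1$ and $\max_t\|\mu_t^k\|\to0$. Then*

$$(x(t),p(t))=\operatorname{Lim}\,(x_t^k,P_k(x_t^k))$$

*is finite. Every uncountable set $I\subset[0,1]$ contains a point $s$ and points $t_j>s$ with $t_j\to s$ such that, for some $v\in\mathbb R^d$,*

$$\frac{x(t_j)-x(s)}{t_j-s}\to v,\qquad\frac{p(t_j)-p(s)}{t_j-s}\to-\|v\|^2.$$

The proof is in Appendix B. The first consequence is that $n$ steps of equal size have a defect of order $n^a$ rather than $n$.

**Proposition 3.2.** *Consider a path with constant step size $\gamma$, contained in a convex set on which $\|\nabla^2P\|\le1/(2\gamma)$. Suppose that $\|\mu_t-\mu_s\|^2\le\tau(t-s)$ for all $s<t$, where $\tau>0$. Then the path is $C\tau\gamma^{-a}$-regular, with $C=C(d,m,a)$.*

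*Proof.* The bound on $\mu$ follows from $t-s\ge\gamma$. For a single step with increments $\Delta x$ and $\Delta\mu$, Taylor's formula gives

$$\gamma\mathcal D\le\langle\Delta\mu,\Delta x\rangle-\tfrac14\|\Delta x\|^2\le\|\Delta\mu\|^2\le\gamma\tau.$$

Subadditivity yields $\mathcal D(s,t)\le\tau(t-s)/\gamma$.

Suppose the claim fails. Then there is a sequence of paths for which $A=\max_{s<t}\mathcal D(s,t)/(t-s)^a$ satisfies $A\gamma^a/\tau\to\infty$. Restrict each path to a maximizing interval, written $[0,T]$. From $AT^a\le\tau T/\gamma$ we get $T/\gamma\to\infty$. Rescale with

$$H=\mathcal D(0,T)+\frac{\|x_T-x_0\|^2}{2T}\ge AT^a.$$

The rescaled paths are $1$-regular, and $\|\mu_t\|^2\le\tau/H\to0$. They satisfy $P(x_1)+\|x_1\|^2=1$ and $P(x_1)+\frac12\|x_1\|^2\ge0$, so $P(x_1)\ge-1$. Thus Lemma 3.1 applies.

For the limit, put $\xi=x(1)$ and

$$\varphi(t)=p(t)+2\langle\xi,x(t)\rangle-(\|\xi\|^2+\tfrac12)t.$$

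Then $\varphi(0)=0$ and $\varphi(1)=\frac12$. Regularity gives $\varphi(t)-\varphi(s)\le(t-s)^a+2\|\xi\|^2(t-s)$ for $s<t$, so $\varphi$ has no upward jumps. Therefore the times $t_\lambda=\inf\{t:\varphi(t)\ge\lambda\}$, $0<\lambda<\frac12$, satisfy $\varphi(t_\lambda)=\lambda$. They form an uncountable set on which $\varphi$ is strictly increasing. Along the sequence supplied by Lemma 3.1, however, the difference quotients of $\varphi$ tend to $-\|v-\xi\|^2-\frac12<0$. This is a contradiction. ∎

The second consequence explains the schedule. Descent in the short phases forces descent almost proportional to the duration of the entire block.

**Proposition 3.3.** *There is $\kappa_0=\kappa_0(d,m,a,\Lambda)>0$ with the following property. Consider a path with the steps of $B_J$, where $N\ge1/\kappa_0$. Suppose that*

- *the path is $\theta^2T^{1-a}$-regular on every phase, where $T$ is the duration of that phase;*
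- *$P$ decreases by at least $h>0$ over every phase of level $0$;*
- *$\theta^2S_J^a\le\kappa_0^2h$.*

*Then $P$ decreases by at least $\kappa_0hS_J^{1-a}$ over the block.*

*Proof.* An interval consists of complete phases and at most two partial ones. Summing the defects and the increments of $\mu$ shows that every sub-block of duration $S$ is $9\theta^2S^{1-a}$-regular.

Suppose there are counterexamples with $\kappa_0\to0$. In each, choose a sub-block of least level whose decrease is less than $H=\kappa_0hS^{1-a}$, where $S$ is its duration. It starts with a phase of level $0$, so its decrease is at least $h-\theta^2S\ge h-\kappa_0^2hS^{1-a}$. Hence $S\to\infty$.

Rescale this sub-block with height $H$. The resulting path is $9\kappa_0$-regular, has mesh at most $1/N$, and satisfies $P(x_1)\ge-1$. So Lemma 3.1 applies. By minimality, $P$ decreases by at least $T^{1-a}$ over every proper sub-block of rescaled duration $T$.

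The time intervals of the sub-blocks converge to those of the Cantor construction that keeps the left and right fractions $1/\Lambda$ of each interval. Let $I$ be the uncountable set of points whose left/right address is a concatenation of the words LL and RR. For $s<t$ in $I$, some interval of the construction contains $s$ in its LL part and $t$ in its RR part. Its LR part lies strictly between $s$ and $t$, and has length at least $(t-s)/\Lambda^2$. The possible increase of $P$ before and after that part tends to zero. Consequently

$$p(s)-p(t)\ge\big((t-s)/\Lambda^2\big)^{1-a}.$$

The difference quotients of $p$ on $I$ therefore tend to $-\infty$ as $t-s\to0$, contradicting Lemma 3.1. ∎

## 4 Convergence under Global Gradient Domination

**Theorem 4.1.** *Let $m\ge3$ and $\beta\in[\frac12,1]$. Suppose that $\nabla f$ is globally Lipschitz and (ABC) holds. On every sublevel set, let $f$ be $m$-smooth and $\beta$-dominated at level $f^*$, and let the noise have all moments. Then, for every $\nu\in[0,1)$, $\bar\gamma>0$ and $\epsilon\in(0,\frac18]$, the iteration (2) with the Cantor schedule satisfies*

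$$f(X_n)-f^*\in o\big(n^{-r(\beta,m)+13\epsilon}\big)\quad\text{almost surely.}$$

*Proof.* We show that the iterates stay in a sublevel set and then apply the local result, Theorem 5.1. Following [4], let $\Phi_n=f(Y_n)-f^*+\|W_n\|^2$.

Smoothness gives $\|\nabla f\|^2\le C(f-f^*)$. Hence $f(X_n)-f^*\le C\Phi_n$, and the conditional second moment of $V$ is at most $C(1+\Phi_n)$. Moreover,

$$-\langle\nabla f(Y_n),\nabla f(X_n)\rangle\le\tfrac14\|\nabla f(Y_n)-\nabla f(X_n)\|^2\le C\|W_n\|^2,$$

and $\|W_{n+1}\|^2\le\nu\|W_n\|^2+\gamma_n^2\|V\|^2/(1-\nu)$. Using (3), the descent lemma and $C\gamma_n\le1-\nu+C'\gamma_n^2$, we obtain

$$\mathbb E[\Phi_{n+1}\mid\mathcal F_n]\le(1+C\gamma_n^2)\Phi_n+C\gamma_n^2.$$

Thus $(\Phi_n+C\sum_{i\ge n}\gamma_i^2)\prod_{i\ge n}(1+C\gamma_i^2)$ is a non-negative supermartingale. The maximal inequality gives

$$\mathbb P\Big(\sup_nf(X_n)-f^*>t\Big)\le Ce^{C\bar\gamma^2}\,\frac{f(X_1)-f^*+\bar\gamma^2}{t}.\tag{5}$$

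Apply Theorem 5.1 to $U=\{f-f^*\le t\}$ for $t=1,2,\dots$. ∎

**Theorem 4.2.** *Let $m\ge3$. Suppose that $\beta\in[1-\frac1m,1)$, or that $1/(1-\beta)\ge4$ is an even integer. In dimension at most five, there are an objective and an oracle with bounded noise that satisfy the assumptions of Theorem 4.1, and an initial point, with the following property. For all $\mathcal F_n$-measurable step sizes $\gamma_n\ge0$, SGD satisfies*

$$\limsup_{n\to\infty}n^{r(\beta,m)}\big(f(X_n)-f^*\big)>0\quad\text{almost surely.}$$

The proof is in Appendix C. Since $\beta$-domination implies $1$-domination, letting $\beta\uparrow1$ shows that $r(1,m)=(m-1)/(2m-1)$ is optimal too. For the remaining values of $\beta$ we claim only the upper bound.

## 5 Convergence under Local Gradient Domination

**Theorem 5.1.** *Let $m\ge3$ and $\beta\in[\frac12,1]$. On a Borel set $U$, let $f$ be $m$-smooth and $\beta$-dominated at level $l$, and let the noise have all moments. Run (2) with any $\nu\in[0,1)$ and the Cantor schedule, and put $\Omega_U=\{X_n\in U\text{ for all }n\}$. Then*

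$$(f(X_n)-l)\mathbf 1_{\Omega_U}\in o\big(n^{-r+13\epsilon}\big)$$

*almost surely and in expectation.*

We first transfer Section 3 to $f$ through Taylor polynomials.

**Lemma 5.2.** *Let $f$ be $m$-smooth on $U$, and fix $a\in(0,1)$ and $\Lambda\ge4$. There is $\kappa>0$ with the following property. Let $z_0,z_1,\ldots\in U$ satisfy $z_{n+1}=z_n-\gamma_n(\nabla f(z_n)+e_n)$, with the steps of a block of duration $S$. Let $g>0$ and $\vartheta=\kappa g(NS)^{-a}$. Suppose that*

$$\Big\|\sum_{n=i}^{j-1}e_n\Big\|\le\vartheta\sqrt{N(j-i)}\quad\text{within each phase},\tag{6}$$

$$(gS)^{m-1}\le\vartheta,\qquad gS\le\kappa,\qquad Ng\ge1/\kappa.\tag{7}$$

*Then:*

*(a) $f(z_j)-f(z_i)\le g^2S$ for all $i<j$.*

*(b) If $\|\nabla f(z_n)\|\ge g$ throughout the block, then $\min_nf(z_n)\le f(z_0)-\kappa g^2S^{1-a}$.*

*Proof.* The constants below do not depend on $\kappa$, which we take sufficiently small. Put $\ell=gS$. By (6) and (7), each step size is at most $S/N\le\kappa^2$. Each step moves the iterate by at most $(S/N)(C+\vartheta\sqrt N)\le\ell$.

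Fix $i$ and let $P$ be the Taylor polynomial of degree $m-1$ at $z_i$. On the ball of radius $2\ell$ around $z_i$,

$$\|\nabla f-\nabla P\|\le C\vartheta,\qquad|f-P|\le C\vartheta\ell,\qquad\|\nabla^2P\|\le L,$$

for a constant $L$. Follow the iterates from $i$ up to and including the first one at distance at least $\ell$ from $z_i$, which we call the exit. If there is no exit, follow them to the end of the block.

These iterates form a path for $P$ in the ball, with the Taylor error included in $\mu$. In a phase of duration $T$, (6) gives $\|\mu_t-\mu_s\|^2\le C\vartheta^2T(t-s)$. By Proposition 3.2, the path is $\theta^2T^{1-a}$-regular there, with

$$\theta^2=C\vartheta^2N^a\le C\kappa^2g^2S^{-a}.\tag{8}$$

Summing the defects over the phases gives, along this path,

$$f(z_j)-f(z_i)+\frac{\|z_j-z_i\|^2}{2S}\le\theta^2S+C\vartheta\ell\le\frac{g^2S}4.\tag{9}$$

In particular, at an exit $f$ has decreased by at least $g^2S/4$.

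For (a), we may replace $i$ by an index minimizing $f(z_n)$ over $i\le n\le j$. Then no exit occurs up to $j$, and (9) proves the claim.

For (b), take $i=0$. An exit proves the claim, so suppose there is none. In a phase of level $0$, let $b$ be the largest distance from its starting point. The phase has duration one, so summing its steps gives $b\ge g-C\vartheta-Lb$. Hence $b\ge g/(2+2L)$. By regularity, $P$ decreases over this phase by at least

$$b^2/2-2\theta^2\ge h:=\frac{g^2}{16(1+L)^2}.$$

By (8) and $N\ge\kappa^{-2}$, Proposition 3.3 applies. Over the block, $f$ therefore decreases by at least $\kappa_0hS^{1-a}-C\vartheta\ell\ge\kappa g^2S^{1-a}$. ∎

*Proof of Theorem 5.1.* Multiply $f$ and $V$ by $\bar\gamma/(1-\nu)$, and let $\gamma_n$ now denote the schedule without its prefactor. Then (3) reads

$$Y_{n+1}=Y_n-\gamma_nV,\qquad W_{n+1}=\nu W_n-(1-\nu)\gamma_nV.$$

Put $a=\epsilon/10$.

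**Step 1: the noise.** Let $G_k$ be the event that

$$\Big\|\sum_{n=i}^{j-1}Z(X_n,\zeta_{n+1})\mathbf 1_{\{X_n\in U\}}\Big\|\le\delta_k^{-\epsilon}\sqrt{j-i}\quad\text{for all }i<j\le n_k+1.$$

By Burkholder's inequality, the sum has $p$-th moment at most $C_p(j-i)^{p/2}$. For large $p$, a union bound and (4) give

$$\mathbb P(G_k^c)\le Cn_k^2\delta_k^{p\epsilon}\le C\delta_k.\tag{10}$$

From now on we work on $G_k\cap\Omega_U$, with $k$ above a deterministic threshold. We consider epoch $k-1$ or epoch $k$, and denote its parameters by $\delta,N,J,R$.

All oracle values so far are bounded by $C\delta^{-\epsilon}$. The step sizes in epochs $k-2,k-1,k$ are at most $C\delta^{2\beta-\sigma+8\epsilon}$. Contributions of earlier epochs to $W_n$ are damped by a factor at most $\nu^{c/\delta}$. Hence

$$\|W_n\|\le C\delta^{2\beta-\sigma+7\epsilon}\le C\delta^{1+7\epsilon}.\tag{11}$$

In particular, $Y_n$ lies in a fixed neighbourhood of $U$ on which $f$ is $m$-smooth. It follows the recursion of Lemma 5.2 with

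$$e_n=Z(X_n,\zeta_{n+1})+\nabla f(X_n)-\nabla f(Y_n).$$

Within each phase,

$$\Big\|\sum_{n=i}^{j-1}e_n\Big\|\le C\delta^{\beta+3\epsilon}\sqrt{N(j-i)}.$$

Since $(NS_J)^a\le\delta^{-\epsilon/2}$, condition (6) holds on every sub-block whenever $g\ge\delta^{\beta+2\epsilon}$.

Condition (7) also holds if, for some $D\in[\delta,C]$,

$$\delta^{\beta+2\epsilon}\le g\le\delta^\epsilon D^\beta,\qquad S\le CD^{-\sigma}.\tag{12}$$

Indeed, $(m-1)\sigma\le(m-2)\beta$ gives $g^{m-2}S^{m-1}\le C\delta^\epsilon$ and $gS\le C\delta^\epsilon$, while $Ng\ge\delta^{-\beta}$.

**Step 2: one block.** Put $\lambda=\delta^{2\beta-1-\sigma}\le1$. Lemma 5.2(a), with $g=\delta^{\beta+2\epsilon}$ and $S=S_J$, bounds every increase of $f(Y_n)$ within a copy of $B_J$ by

$$2\delta^{4\epsilon}\lambda\delta.\tag{13}$$

Let $D$ and $D'$ be the values of $f(Y_n)-l$ at the start and end of this block. Suppose first that $D\ge\delta$. We claim that at some time in the block,

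$$f(Y_n)-l\le D-c\delta^{5\epsilon/2}\lambda D.\tag{14}$$

This is clear if the gap falls below $D/2$. Otherwise, (11) and gradient domination give, throughout the block,

$$\|\nabla f(Y_n)\|\ge c(D/4)^\beta-C\delta^{1+7\epsilon}\ge g:=\delta^\epsilon D^\beta.$$

Let $j$ be maximal with $\Lambda^j\le\max\{1,D^{-\sigma}\}$. Then $j\le J$, the block begins with a copy of $B_j$, and $S_j$ is comparable to $D^{-\sigma}$. By (12), Lemma 5.2(b) applies to this copy. It gives a decrease of at least

$$c\delta^{5\epsilon/2}D^{2\beta-\sigma}\ge c\delta^{5\epsilon/2}\lambda D,$$

which proves (14).

Combining (13) and (14), and using only (13) when $D<\delta$, we obtain

$$D'\le\max\{2\delta,(1-\delta^{3\epsilon}\lambda)D\}.$$

**Step 3: conclusion.** The gap at the start of an epoch is bounded by a constant. After $R\ge\delta^{-4\epsilon}/\lambda$ blocks, it is at most $\max\{2\delta,C\exp(-\delta^{-\epsilon})\}=2\delta$.

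Apply this to epoch $k-1$, and then apply Step 2 to epoch $k$. Together with (11), this gives $f(X_n)-l\le C\delta_k$ for every $n$ in epoch $k$. By (4),

$$\delta_k\le Cn^{-r/(1+13\epsilon r)}\in o(n^{-r+13\epsilon}).$$

The almost sure statement follows from (10) and Borel–Cantelli. Since $f-l$ is bounded on $U$, (10) also gives $\mathbb E[(f(X_n)-l)\mathbf 1_{\Omega_U}]\le C\delta_k$. ∎

## 6 Applications in Supervised and Reinforcement Learning

**Neural networks.** With analytic activations and loss, and compactly supported data, the risk $f$ is analytic [18] and the sample gradients are locally bounded. Let $\mathcal W^*$ be an isolated compact connected set of local minima at level $l$. On a neighbourhood of $\mathcal W^*$, $f$ is $\beta$-dominated for some $\beta$, and $f>l$ outside $\mathcal W^*$ [1, Lemma D.1].

**Corollary 6.1.** *Let $\varrho<1/(2\beta)$ and $\eta>0$. Run SGD or SHB with a suitable Cantor schedule, starting sufficiently close to $\mathcal W^*$. With probability at least $1-\eta$, we have $f(X_n)-l\in o(n^{-\varrho})$.*

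*Proof.* Let $U$ be a small compact neighbourhood of $\mathcal W^*$, and choose $m,\epsilon$ with $r-13\epsilon\ge\varrho$. Multiply $f-l$ by a cutoff equal to one near $U$, and switch off the noise outside $U$. This does not change the process before it leaves $U$, and (5) applies to the modified problem.

The steps taken from $U$ have length $O(\bar\gamma)$. To leave $U$, the process must therefore visit a fixed boundary layer on which $f-l$ is bounded away from zero. By (5), this has probability at most $\eta$ if $\bar\gamma$ and $f(X_1)-l$ are small. Now apply Theorem 5.1. ∎

**Policy gradient.** Consider a finite Markov decision process with discount factor $\rho$, reward function $\mathsf r$, unique optimal actions and a fully supported initial distribution. Let $-f(w)$ be the unregularized value of the tabular softmax policy $\pi_w$. Draw an independent horizon $H$ with $\mathbb P(H=t)=(1-\rho)\rho^t$, and use the unbiased estimator

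$$V=-\frac{\mathsf r(S_H,A_H)}{1-\rho}\sum_{t=0}^H\nabla_w\log\pi_w(A_t\mid S_t).$$

**Corollary 6.2.** *Let $\varrho<\frac12$ and $\eta>0$. For a suitable Cantor schedule and a sufficiently small initial gap, $f(X_n)-f^*\in o(n^{-\varrho})$ with probability at least $1-\eta$.*

*Proof.* The value is a smooth function on the compact set of policies, and softmax has bounded derivatives of every order. Thus $f$ is $m$-smooth on the whole space for every $m$. Also $\|V\|\le C(H+1)$, so the noise has all moments and (ABC) holds. By [1, Prop. 7.1], $f$ is $1$-dominated on some sublevel set. Apply (5) and Theorem 5.1, noting that $r(1,m)\to\frac12$. ∎

The corresponding exponents in [1] are $1/(4\beta-1)$ and $1/3$.

## Appendix A: Auxiliary Theorems

A family of semialgebraic sets has *bounded complexity* if its members are described by a bounded number of polynomial inequalities of bounded degree, with arbitrary coefficients. For functions, the term refers to their graphs. First-order definitions, semialgebraic choice and $C^1$ cell decomposition preserve bounded complexity, because the coefficients can be treated as parameters [19].

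We use two further published results.

**Theorem A.1** (Fefferman–Shvartsman [20, Thm. 1.1]). *Let $F$ assign a non-empty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that every restriction of $F$ to at most $2^d$ points has a $K$-Lipschitz selection. Then $F$ has a $C_dK$-Lipschitz selection.*

**Theorem A.2** (see [21]). *A Hausdorff limit of uniformly bounded compact semialgebraic sets of bounded complexity is semialgebraic.*

Consequently, for sets $A_k$ of bounded complexity,

$$\operatorname{Lim}A_k:=\{z:\operatorname{Lim}\operatorname{dist}(z,A_k)=0\}$$

is semialgebraic. To see this, map the ambient space onto the open unit ball by a semialgebraic homeomorphism and take closures.

**Lemma A.3.** *For every complexity bound and every $\eta>0$, there is $K$ with the following property. Each semialgebraic $\phi:(0,1)\to\mathbb R$ obeying the bound is differentiable, with $|\phi'|\le K|\phi|$, outside a set of measure at most $\eta$.*

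*Proof.* Up to finitely many points, the exceptional set is a union of intervals on which $\phi$ is $C^1$ and non-zero, and $|(\log|\phi|)'|>K$. Their number is bounded independently of $K$. It suffices to show that each such interval $I$ has length at most $C/K$.

The function satisfies a non-trivial equation $\sum_ia_i(t)\phi(t)^i=0$ of bounded degree. Discard the zero polynomials $a_i$. Choose a subinterval $I'$ of length at least $c|I|$, at distance at least $c|I|$ from all complex roots of the remaining $a_i$. Each $|a_i|$ varies by a bounded factor on $I'$.

At every $t$, the two largest terms of the equation have comparable size. Hence the values of $\log|\phi|$ on $I'$ lie in a bounded number of intervals of bounded length. These values also fill an interval of length at least $K|I'|$. Thus $K|I|\le C$. ∎

## Appendix B: Proof of Lemma 3.1

Regularity gives $-2\le P_k(x_t^k)\le1$ and $\|x_t^k\|^2\le6$. So $y(t)=(x(t),p(t))$ is finite.

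**Step 1: test vector fields.** For a polynomial $P$, vectors $z,w\in\mathbb R^d$ and $K>0$, define

$$F(x)=\Big\{u:\ \|u-w\|\le K\|x-z\|,\ \ |\langle u,\nabla P(x)\rangle-\langle w,\nabla P(z)\rangle|\le K|P(x)-P(z)|\Big\}.$$

Call $(z,w)$ *$K$-admissible* if, for any $2^d$ points $x_i$, there are $u_i\in F(x_i)$ with $\|u_i-u_j\|\le K\|x_i-x_j\|$. This is a first-order condition. By Theorem A.1, it provides a $C_dK$-Lipschitz field $u$ with $u(x)\in F(x)$ for all $x$.

We claim the following. *For a semialgebraic curve $z:(0,1)\to\mathbb R^d$ of bounded complexity, $(z(t),z'(t))$ is $K$-admissible on a set of measure at least $\frac12$. Here $K$ depends only on $d$, $m$ and the complexity bound.*

Wherever admissibility fails, choose witnessing points $x_i(t)$ semialgebraically. Elsewhere set $x_i=z$. Their complexity is bounded independently of $P$ and $K$. Apply Lemma A.3 to the coordinates of $z$, $x_i-z$ and $x_i-x_j$, and to $P(x_i)-P(z)$. For large $K$, all the resulting derivative bounds hold simultaneously on a set of measure at least $\frac12$.

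At any time in this set, $u_i=x_i'(t)$ satisfies every inequality required for $w=z'(t)$. So the $x_i(t)$ cannot witness a failure, and the claim follows.

**Step 2: testing a path.** Consider a $1$-regular path. Write $p_t=P(x_t)$, $q_t=x_t-\mu_t$ and

$$\omega(s,t)=p_s-p_t+3(t-s)^a\ge2(t-s)^a.$$

By regularity, every increment of $p$ inside $[s,t]$ has absolute value at most $\omega(s,t)$. Every increment of $x$ or $q$ there has squared norm at most $C(t-s)\omega(s,t)$.

Let $(z,w)$ be $K$-admissible with field $u$, and put

$$\Gamma(s,t)=\sum_{s\le\tau<t}\langle u(x_\tau)-u(x_s),q_{\tau^+}-q_\tau\rangle.$$

If $[s',t']$ is a single step containing the midpoint of $[s,t]$, then

$$\Gamma(s,t)-\Gamma(s,s')-\Gamma(t',t)=\langle u(x_{s'})-u(x_s),q_{t'}-q_{s'}\rangle+\langle u(x_{t'})-u(x_s),q_t-q_{t'}\rangle.$$

The right side has absolute value at most $CK(t-s)\omega(s,t)$.

Repeat this splitting until no steps remain. Generation $j$ has at most $2^j$ non-overlapping intervals, each of length at most $2^{-j}(t-s)$. On the at most $2^j+1$ complementary intervals, $p$ increases in total by at most $(2^j+1)^{1-a}(t-s)^a$, by concavity. So the sum of $\omega$ over generation $j$ is at most $C2^{j(1-a)}\omega(s,t)$. Therefore

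$$|\Gamma(s,t)|\le CK(t-s)\omega(s,t)\sum_{j\ge0}2^{-aj}.$$

Now use $q_{\tau^+}-q_\tau=-(\tau^+-\tau)\nabla P(x_\tau)$ and $u(x_\tau)\in F(x_\tau)$. This gives

$$\big|\langle w,q_t-q_s\rangle+(t-s)\langle w,\nabla P(z)\rangle\big|\le CK\Big[(t-s)\big(\omega(s,t)+|p_s-P(z)|\big)+\|x_s-z\|^2\Big].\tag{15}$$

**Step 3: the limit sets.** Let $G=\operatorname{Lim}\operatorname{graph}P_k$ and

$$\mathcal A=\operatorname{Lim}\big\{(z,P_k(z),w,\langle w,\nabla P_k(z)\rangle,K):(z,w)\text{ is $K$-admissible for }P_k\big\}.$$

Both sets are semialgebraic, and $y(t)\in G$. For $y\in G$, let $\mathcal A_y$ be the set of $(w,\alpha)$ with $(y,w,\alpha,K)\in\mathcal A$ for some $K$. Passing to the limit in (15) gives, for $(w,\alpha)\in\mathcal A_{y(s)}$ and all $t>s$,

$$|\langle w,x(t)-x(s)\rangle+(t-s)\alpha|\le C'(t-s)\big(|p(t)-p(s)|+(t-s)^a\big),\tag{16}$$

where $C'$ does not depend on $t$. By linearity, such a bound holds on the span of $\mathcal A_{y(s)}$.

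**Step 4: tangent vectors are test vectors.** We first show that every semialgebraic $C^1$ curve $\eta:[0,1]\to G$ has a time $s$ with $\eta'(s)\in\mathcal A_{\eta(s)}$.

Choose semialgebraically a nearest point $\eta_k(s)=(z_k(s),P_k(z_k(s)))$ to $\eta(s)$ in the graph of $P_k$. These curves have bounded complexity. Distance functions are $1$-Lipschitz, so compactness gives $\operatorname{Lim}\|\eta_k-\eta\|_\infty=0$.

The set where a coordinate of $\eta_k'-\eta'$ exceeds $\lambda$ in absolute value consists of boundedly many intervals, each of length at most $2\|\eta_k-\eta\|_\infty/\lambda$. Thus $\eta_k'\to\eta'$ in measure along the ultrafilter. By Step 1, we can choose $s_k$ such that $(z_k(s_k),z_k'(s_k))$ is $K$-admissible for a fixed $K$, and $\operatorname{Lim}\|\eta_k'(s_k)-\eta'(s_k)\|=0$. Then $s=\operatorname{Lim}s_k$ has the required property.

Next, decompose $G$ into $C^1$ cells. Parametrize a cell $\Sigma$ by a semialgebraic $C^1$ diffeomorphism $\phi$ on an open subset of $\mathbb R^j$. By what was just shown, the semialgebraic set

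$$\{b:\partial_i\phi(b)\notin\mathcal A_{\phi(b)}\}$$

contains no segment in direction $i$. It therefore has dimension less than $j$. Decompose the images of these exceptional sets again, and use induction on dimension.

We conclude that $G$ is a finite union of sets $E$, each contained in a $C^1$ submanifold $\Sigma$ such that

$$T_y\Sigma\subset\operatorname{span}\mathcal A_y\qquad(y\in E).\tag{17}$$

**Step 5: conclusion.** Passing to an uncountable subset of $I$, assume that $y(I)$ lies in one such set $E$. For each open ball with rational centre and radius, consider the times in $I$ that $y$ maps into the ball. Only countably many of them are isolated from the right among these times. Choose $s\in I$ outside all these countable sets. Then there are $t_j\downarrow s$ in $I$ with $y(t_j)\to y(s)$.

Along a subsequence,

$$\frac{(y(t_j)-y(s),\ t_j-s)}{\|y(t_j)-y(s)\|+t_j-s}\to((w,\alpha),\theta)\ne0,\qquad(w,\alpha)\in T_{y(s)}\Sigma.$$

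By (16) and (17),

$$\langle w,x(t_j)-x(s)\rangle+(t_j-s)\alpha=o(t_j-s).\tag{18}$$

Hence $\|w\|^2+\theta\alpha=0$. If $\theta=0$, then $w=0$, and (18) forces $\alpha=0$, which is impossible. So $\theta>0$, and the lemma holds with $v=w/\theta$. ∎

## Appendix C: Proof of Theorem 4.2

Put $q=1/(1-\beta)$. For $p>2$, choose an even function $h_p$ that is smooth away from zero and has $h_p'>0$ on $(0,\infty)$. We require $h_p(t)=|t|^p$ for $|t|\le1$ and $h_p(t)=t^2$ for large $|t|$.

For $y\in\mathbb R^2$, let $y^\perp$ be a measurably chosen unit vector orthogonal to $y$. Let $\zeta^1$ be uniform on $[-1,1]$, and let $\zeta^2$ be an independent random sign.

### C.1 The case $q>m$

The noise will hold an auxiliary variable $y$ in a region where the gradient pushes the main variable $x$ away from its minimizer.

**Construction.** Use coordinates $(x,y,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$. Let $\alpha=(q-1)/(m-1)>1$, and for $x\ne0$ set

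$$\ell=|x|^\alpha,\qquad s=\frac{|x|^{1-\alpha}}{1-\alpha},\qquad u=\frac{\|y\|^2}{\ell^2},\qquad v=u-4-\sin s.$$

For $x>0$ we have $s'=1/\ell$ and $\ell^{m-1}=x^{q-1}$. Also $\ell'\to0$ as $x\to0$.

Choose a smooth $b\ge0$ supported in $[-1,1]$, with $b(v)=1-v$ near zero and $b(v)\le1-v$ on $[0,1]$. Regarding $v$ as a function of $(s,u)$, define

$$A(s,u)=v^2\,\frac{\int_0^{2\pi}b(v(s',u))\,ds'}{\int_0^{2\pi}v(s',u)^2\,ds'}-b(v),\qquad\psi(s,u)=-u^{m/2}\int_0^s\partial_uA(s',u)\,ds'.$$

The function $A$ has mean zero in $s$. So both functions are smooth and $2\pi$-periodic in $s$, and both vanish unless $u\in[2,6]$. On $\{v=0\}$ we have $A=-1$ and $\partial_uA=1$. On $\{v\ge0\}$ we have $A+1\ge\min\{v,1\}$.

For $v\ge0$, let

$$\Psi(s,u)=BA(s,u)+\frac{q+2}{m/2-1}\,u^{1-m/2}.$$

Extend $\Psi$ to $v<0$, $u\ge0$, as a $C^1$ function that is affine in $u$. The second summand is bounded and Lipschitz on $u\ge3$. Hence, for a sufficiently large fixed $B$,

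$$\Psi(s,u+j)\ge\Psi(s,u)+\min\{j,1\}\qquad(v\le0,\ j\ge0).\tag{19}$$

By construction,

$$u^{m/2}\partial_u\Psi=-B\partial_s\psi-(q+2)\qquad(v\ge0).\tag{20}$$

The functions $\Psi$, $\partial_s\Psi$ and $(1+u)^{m/2}\partial_u\Psi$ are bounded.

Let $\chi$ be a smooth even cutoff, equal to one near zero and supported where $6\ell^2\le1$. For a large constant $K$, set

$$f=h_q(x)+Kh_m(\|y\|)+\|w\|^2+B\chi(x)\ell^m\psi(s,u),$$

$$Z=\big(\min\{|x|,1\}^{q-1}\zeta^1,\ \ \mathbf 1_{\{x\ne0,\,v\le0\}}\zeta^2y^\perp,\ \ \zeta^2w^\perp\big).$$

The last term of $f$ is defined as zero at $x=0$. The noise is centred and bounded.

**Verification of the assumptions.** Where the last term of $f$ is non-zero, $\|y\|$ is comparable to $\ell$. This term is smooth away from $(x,y)=(0,0)$, and its derivatives of order $j\le m$ are $O(\ell^{m-j})$. Thus $f$ has a globally Lipschitz gradient and is $m$-smooth on bounded sets.

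For $\|y\|\le1$,

$$\nabla_yf=\lambda y,\qquad\lambda=Km\|y\|^{m-2}(1+O(1/K)).$$

For large $K$, $f$ is therefore coercive and non-negative, and its only critical point is the origin. In particular, (ABC) holds. Near the origin, $f$ is comparable to $|x|^q+\|y\|^m+\|w\|^2$.

If $\|y\|\le\ell$, then $|\partial_xf|=q|x|^{q-1}$. Otherwise $\|\nabla_yf\|\ge\|y\|^{m-1}\ge|x|^{q-1}$. Hence, near the origin,

$$\|\nabla f\|\ge c\big(|x|^{q-1}+\|y\|^{m-1}+\|w\|\big)\ge cf^\beta.$$

Compactness extends domination to every sublevel set.

**Dynamics.** Start with $x_1\ne0$. Because $\zeta^1$ has a density, almost surely $x_n\ne0$ for all $n$. Fix such a trajectory. We may assume $f(X_n)\to0$, since otherwise the claim is immediate. Then $X_n\to0$, and the identity

$$\|w_{n+1}\|^2=(1-2\gamma_n)^2\|w_n\|^2+\gamma_n^2\tag{21}$$

gives $\gamma_n\to0$. The increments of $x_n$ are $O(\gamma_n|x_n|^{q-1})$, so its sign is eventually constant. By symmetry, take it to be positive.

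Drop the index $n$, mark the next iterate by $+$, and put $\eta=\gamma\ell^{m-2}\to0$. For large $n$,

$$x^+-x=-\eta\ell\big(q+\zeta^1+B\partial_s\psi+o(1)\big),$$

$$\|y^+\|^2=(1-\gamma\lambda)^2\|y\|^2+\gamma^2\mathbf 1_{\{v\le0\}}.$$

It follows that $\ell^+/\ell=1+o(\eta)$ and $s^+-s=O(\eta)$. Here and below, the constants in $O(\cdot)$ do not depend on $K$. Consider the potential

$$H=x+\frac{\ell\,\Psi(s,u)}{2Km}=x(1+o(1)).$$

If $v>0$, then $u^+/u\to1$ and

$$u^+-u=-2Km\,\eta\,u^{m/2}\big(1+O(1/K)+o(1)\big).$$

The function $u^{m/2}\partial_u\Psi$ is bounded and uniformly continuous in $(s,\log u)$ on $u\ge1$. So the mean value theorem and (20) give

$$H^+-H=\eta\ell\big(2-\zeta^1+O(1/K)+o(1)\big)\ge0,$$

provided $K$ was fixed sufficiently large.

If $v\le0$, put $j=\gamma^2/\ell^2$. Then $|u^+-(u+j)|\le C\eta(u+j)$, and (19) gives

$$H^+-H\ge\ell\big(c\min\{j,1\}-C\eta\big).$$

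For large $n$, the right side can be negative only if $\gamma\le C\ell^m$. In that case it is at least $-C\ell^{2m-1}$.

By (1), $\alpha(2m-1)=1+q/r$. In both cases we therefore have, eventually,

$$H_{n+1}\ge H_n-CH_n^{1+q/r}.$$

The increments of $H_n^{-q/r}$ are thus bounded above. So $H_n^{-q/r}=O(n)$, and $f(X_n)\ge cH_n^q\ge cn^{-r}$.

### C.2 The case $q\le m$

Now $q$ is even or equals $m$, and $r=1/(2\beta)<1$. Take $f=h_q(x)+\|w\|^2$, with the same noise in $x$ and $w$ as before, and start with $x_1\ne0$. The assumptions of Theorem 4.1 hold, and almost surely $x_n$ never vanishes.

Suppose that $f(X_n)=o(n^{-r})$ on such a trajectory. Then $\gamma_n\to0$, and (21) gives

$$\tfrac12\gamma_n^2\le\|w_{n+1}\|^2-\|w_n\|^2+8\|w_n\|^4.$$

Hence $\sum_{n\le i<2n}\gamma_i^2=o(n^{1-2r})$. Cauchy–Schwarz on dyadic intervals yields $\sum_{i\le n}\gamma_i=o(n^{1-r})$.

The increments of $|x_n|^{2-q}$ are $O(\gamma_n)$, so $|x_n|^{2-q}=o(n^{1-r})$. Since $(1-r)q/(q-2)=r$, we obtain $n^r|x_n|^q\to\infty$, a contradiction. ∎

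**Remark C.1 (finite variance is not enough).** Let $q\ge4$ be even and $\beta=1-1/q$. In C.2, take $w$ scalar, with symmetric noise satisfying $\mathbb P(|Z|>t)=t^{-p}$ for $t\ge1$, where $p>2$. Suppose deterministic step sizes give $f(X_n)=O(n^{-\varrho})$ with positive probability, for some $\varrho\in(0,1]$.

On that event, the recursion for $w$ gives $\gamma_n|Z_{n+1}|=O(n^{-\varrho/2})$. The second Borel–Cantelli lemma then forces $\sum_n(\gamma_nn^{\varrho/2})^p<\infty$. By Hölder's inequality, $\sum_{i\le n}\gamma_i=O(n^{1-1/p-\varrho/2})$. The bound on the increments of $|x_n|^{2-q}$ now yields

$$\varrho\le\frac{2-2/p}{4\beta-1}.$$

As $p\downarrow2$, this tends to the exponent of [1], although $f$ is infinitely smooth.
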